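# A Demand-Independent Dominating Set of Optimal Order for the 2-Facility Centdian Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $p$-facility centdian problem, $p$ points of a network with $n$ vertices and $m$ edges are chosen to minimize a convex combination of the largest (unweighted) distance and the demand-weighted total distance to the users. We study finite dominating sets that are valid for every convex combination and all nonnegative demands. The known sets have $O(m^2n^3)$ points for every $p\ge2$. For $p=2$ we give a set of $O(m^2n)$ points and prove that this order is optimal in the worst case. For $p=3$ the worst-case order is $m^{5/2}n^2$, up to a factor $\log^4 n$. For each fixed $p\ge4$ it is $m^2n^3$. We also solve the 2-facility problem in $O(m^2n\log^3n)$ time, against the earlier $O(m^2n^4)$.

**Keywords:** Location, Centdian, Networks, Finite dominating set.

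## 1. Introduction

A planner who places facilities on a network usually cares both about the total distance travelled and about the user who is served worst. The first concern leads to the median problem and the second to the center problem. Halpern (1976, 1978) took a convex combination of the two objectives and called its minimizer the **centdian**.

A standard way to solve such problems, going back to Hakimi (1964), is to find a finite set of points that always contains an optimal solution. Hooker, Garfinkel and Chen (1991) survey these finite dominating sets. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) showed that vertices and local centers do not suffice for the 2-facility centdian. They added the points whose distance to a user equals the range of a local center or a distance between vertices. This gives a dominating set of $O(m^2n^3)$ points and an $O(m^2n^4)$ algorithm.

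Sets of the same kind and size serve for any number of facilities (Pérez-Brito, Moreno-Pérez and Rodríguez-Martín, 1997) and for more general objectives (Pérez-Brito and Moreno-Pérez, 2000; Kalcsics, Nickel and Puerto, 2003). We know of no smaller set for general networks. Tamir, Pérez-Brito and Moreno-Pérez (1998) treat trees. Puerto and Rodríguez-Chía (2005) rule out dominating sets of polynomial size for the general ordered $p$-median problem, but their bound does not apply to the centdian.

We determine how large a dominating set must be if it is to serve for all convex combinations and all demands. The center term is unweighted and $p$ is fixed.

| Facilities | Known upper bound | New upper bound | New worst-case lower bound |
|---|---|---|---|
| $p=2$ | $O(m^2n^3)$ | $O(m^2n)$ | $\Omega(m^2n)$ |
| $p=3$ | $O(m^2n^3)$ | $O(m^{5/2}n^2\log^4n)$ | $\Omega(m^{5/2}n^2)$ |
| $p\ge4$ | $O(m^2n^3)$ | | $\Omega(m^2n^3)$ |

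For $p=2$ there are in fact only $O(m^2n)$ candidate *pairs*, and we solve the problem in $O(m^2n\log^3n)$ time. For comparison, Bhattacharya and Shi (2014) solve the 2-center problem in $O(m^2n\log^2n)$ time.

Section 2 states the problem and reduces it to the vertices of certain polyhedra. Section 3 constructs the networks that give the lower bounds. The smaller dominating sets are in section 4, the algorithm is in section 5, and section 6 contains the conclusions. Two technical proofs are left to the appendix.

## 2. Formulation of the problem.

Let $N=(V,E)$ be a connected simple undirected network with $n\ge2$ vertices, $m$ edges and positive edge lengths $l(e)$. Let $d$ be the shortest-path distance between its points. For an oriented edge $e=[i,j]$, we write $(e,t)$ for the point of $e$ that lies $t$ units from $i$ along $e$.

The users form a nonempty set $U\subseteq V$ and have demands $\omega_u\ge0$. For $X=(x_1,\dots,x_p)$ put $d(X,u)=\min_k d(x_k,u)$ and
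$$f_c(X)=\max_{u\in U}d(X,u),\qquad f_m(X)=\sum_{u\in U}\omega_u\,d(X,u).$$
Given $\lambda\in[0,1]$, the **$p$-$\lambda$-centdian problem** is to minimize $f_\lambda=\lambda f_c+(1-\lambda)f_m$. Unit demands give the model of Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998). A **dominating set** for $(N,U,p)$ is a set that contains the $p$ points of some optimal solution for every $\lambda$ and every $\omega\ge0$.

Fix oriented edges $e_k=[i_k,j_k]$ of lengths $l_k$, for $k=1,\dots,p$, not necessarily distinct. Let $X(t)$ place facility $k$ at $(e_k,t_k)$. Then
$$d(X(t),u)=\min_k\min\{t_k+d(i_k,u),\ l_k-t_k+d(j_k,u)\}.\tag{1}$$
Define
$$K=\{(t,r):\ 0\le t_k\le l_k\text{ for all }k,\ \ f_c(X(t))\le r\}.$$
The **reaches** of facility $k$ are the affine functions
$$\alpha_k=r-t_k,\qquad \beta_k=r-(l_k-t_k).$$
The reach $\alpha_k$ **covers** $u$ if $d(i_k,u)\le\alpha_k$, and $\beta_k$ covers $u$ if $d(j_k,u)\le\beta_k$. Thus $f_c(X(t))\le r$ means that every user is covered by some reach.

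Choosing a covering reach for each user expresses $K$ as a finite union of polyhedra. The only recession direction of each is that of increasing $r$. Hence $\operatorname{conv}K$ is a polyhedron whose vertices belong to $K$. We call these vertices **corners**. The following lemma is the usual concavity argument for median objectives.

**Lemma 1.** *For all $\lambda$ and $\omega$, there are edges $e_1,\dots,e_p$ and a corner $(t,r)$ such that $X(t)$ is optimal and the optimal value is $\lambda r+(1-\lambda)f_m(X(t))$.*

**Proof.** Take the edges of an optimal solution. By (1), the function $\lambda r+(1-\lambda)f_m(X(t))$ is concave, and it is nondecreasing in $r$. Its minimum on $\operatorname{conv}K$ is therefore attained at a corner. On $K$ it is at least $f_\lambda(X(t))$, with equality when $r=f_c(X(t))$. ◇

## 3. The worst-case examples.

**Theorem 1.** *Fix $p\ge2$. For all $n\le m\le n^2$ there is a network with $O(n)$ vertices, $O(m)$ edges and $U=V$ in which every dominating set (valid for all $\lambda$ and $\omega$) has at least*

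1. *$m^2n$ points if $p=2$,*
2. *$m^{5/2}n^2$ points if $p=3$,*
3. *$m^2n^3$ points if $p\ge4$.*

The networks consist of $p$ *clusters*, some *hubs* and some *remote users*. Cluster $k$ is a complete bipartite graph with sides $I_k,J_k$, whose vertices are called *sites*. An edge $e$ of cluster 1 has length $10+\varepsilon_e$, with $0<\varepsilon_e<1$. All other cluster edges have length 10.

For each site $i$ and remote user $u$ we prescribe an *offset* $o(i,u)\in[0,9]$. It equals 9 unless it is set by a *rule*. A rule has the form $o(i,u)=\phi(i)+\psi(u)$ for $(i,u)\in S\times T$, where $S$ lies in one cluster and $|\phi|,|\psi|\le9$. Different rules concern disjoint sets of pairs.

Put $L=100p$. Each rule gets a hub, joined to each $i\in S$ with length $L+\phi(i)$ and to each $u\in T$ with length $L+\psi(u)$. Each cluster gets one more hub, joined to its sites with length $L$ and to all remote users with length $L+9$.

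A path from a site to a remote user is longer than $2L+9$ if it contains a cluster edge or more than two hub edges. Therefore
$$d(i,u)=2L+o(i,u).$$
Sites of different clusters are at least $2L-18$ apart. Every point of a cluster is within $2L$ of all the sites and hubs of that cluster.

From now on $e_k$ is an edge of cluster $k$, oriented from $I_k$ to $J_k$.

**Lemma 2.** *Suppose that $\kappa r+\sum_k\nu_kt_k$, with $\kappa>0$, has a unique minimizer $(t^*,r^*)$ on $K$. Then every dominating set contains all the points of $X(t^*)$.*

**Proof.** Take $\lambda=\kappa/(1+\kappa)$ and a large $M$. Give demand $M+\nu_k$ to $i_k$, demand $M$ to $j_k$, and demand 0 to all other users. Up to a positive factor and an additive constant, the objective is $\Psi+MH$, where
$$\Psi=\kappa f_c(X)+\sum_k\nu_k\,d(X,i_k),\qquad H=\sum_k\big(d(X,i_k)+d(X,j_k)-l_k\big).$$
Assign each of the $2p$ ends $i_k,j_k$ to a nearest facility. If some facility receives ends from two clusters, then $H\ge2L-18-11p\ge1$. Otherwise, after renumbering, $x_k$ receives both ends of $e_k$.

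In the latter case the $k$-th term of $H$ is at least $\min\{2d(x_k,e_k),9\}$. Indeed, let $x_k\notin e_k$. Either a shortest path from $x_k$ to one end passes through the other end, or the two paths form a walk between the ends that avoids $e_k$. Such a walk has length at least 20.

Thus $H\ge0$, and $H=0$ exactly when each $e_k$ carries a facility. If $H<1$, the facilities can be brought onto these edges by a total displacement of at most $H/2$. Since $\Psi$ is bounded and Lipschitz, every optimal solution has $H=0$ when $M$ is large. On such solutions $\Psi=\kappa f_c+\sum\nu_kt_k$. So $X(t^*)$ is the only optimal solution, up to the order of its points. ◇

**Proof of theorem 1.** In this proof we subtract $2L$ from $r$ and from every reach. A point then belongs to $K$ exactly when each remote user has an offset, from one of the $2p$ ends, that is at most the corresponding reach. The sites and hubs are then covered automatically.

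We use two devices. A *pin* on a side $S$ is a remote user with offset 1 from $S$. A *staircase* with $n_0$ steps and scale $\varepsilon$ between sides $S$ and $S'$ consists of remote users $v_1,\dots,v_{n_0+1}$ with
$$o(S,v_q)=1+\varepsilon q^2,\qquad o(S',v_{q+1})=1-4n_0\varepsilon q\qquad(q=1,\dots,n_0).$$
This pair of numbers is *step $q$*.

Suppose that all reaches are below 9, and let $\theta,\theta'$ be the reaches at $S,S'$. The staircase is covered exactly when $(\theta,\theta')$ is coordinatewise at least some step. At step $\bar q$, the function $\theta+\frac q{2n_0}\theta'$ equals a constant plus $\varepsilon(\bar q-q)^2$. Among the pairs that cover the staircase, it is therefore minimized only at step $q$.

*The basic network.* Put $h=\lceil\sqrt m\rceil$. Cluster 1 is $K_{h,h}$, and there is a staircase with $n$ steps and scale $\varepsilon$ between $J_1$ and $I_2$.

- If $p=2$, cluster 2 is $K_{h,h}$ and there is a pin on $I_1$.
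- If $p\ge3$, cluster 3 is $K_{h,h}$ and there is a pin on each $I_k$ with $k\ge4$. There is also a second staircase $v'_1,\dots,v'_{n'+1}$, with $n'$ steps and scale $\varepsilon'$, between $I_1$ and $I_3$. The number $n'$ and the other clusters are specified below.

Choose the edges $e_k$, a step $q$ of the first staircase and, if $p\ge3$, a step $q'$ of the second. The $p+1$ reaches $\beta_1,\alpha_1,\dots,\alpha_p$ determine $(t,r)$ through
$$2r=l_1+\alpha_1+\beta_1,\qquad t_k=r-\alpha_k.$$
Let $P_0$ be the point where $(\beta_1,\alpha_2)$ is step $q$, $(\alpha_1,\alpha_3)$ is step $q'$ if $p\ge3$, and the pinned reaches equal 1. When $\varepsilon,\varepsilon',\varepsilon_e$ are small, $r$ is close to 6, each $t_k$ is close to 5, and all $2p$ reaches are close to 1. In particular $P_0\in K$.

Consider
$$\Lambda=\alpha_1+\beta_1+\frac q{2n}\alpha_2+\frac{q'}{2n'}\alpha_3+\frac1p\sum_{k\ge4}\alpha_k,$$
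omitting the terms of absent facilities. If $r\ge9$, then $\alpha_1+\beta_1\ge7$ and $\alpha_k\ge-1$ for $k\ge2$, so $\Lambda\ge5>\Lambda(P_0)$. If $r<9$, all reaches are below 9 and the preceding remarks apply. Hence $P_0$ is the unique minimizer of $\Lambda$ on $K$.

For $p=2$, the point $P_0$ has
$$2t_2=10+\varepsilon_{e_1}+\varepsilon(q^2+8nq).$$
Choose $\varepsilon$ and the $\varepsilon_e$ linearly independent over $\mathbb Q$. By lemma 2, a dominating set has at least $h^2n$ points in the interior of each of the $h^2$ edges of cluster 2. This proves part 1.

*The selectors.* For $p\ge3$ we distinguish sites $y_1,\dots,y_\mu$ and $y'_1,\dots,y'_\mu$.

- If $p=3$, take $\mu=h$, $n'=\lceil n/h\rceil$, $I_2=\{y_1,\dots,y_\mu\}$ and $J_2=\{y'_1,\dots,y'_\mu\}$.
- If $p\ge4$, take $\mu=n$, $n'=1$, $I_2=\{y_1,\dots,y_\mu\}$ and $I_4=\{y'_1,\dots,y'_\mu\}$. Every side not yet specified has one site.

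Let $0<A_1<\dots<A_\mu$ and $0<A'_1<\dots<A'_\mu$. Add $\mu$ copies of the *first kind* of each of $v'_1,\dots,v'_{n'}$. Copy number $\tau$ has the offsets of its original, except that its offset from $I_1$ is increased by $A_\tau$ and its offset from $y_\sigma$ is
$$1+\frac{\sigma-\tau+1/2}{\mu}.$$
A reach at $y_\sigma$ that differs from 1 by less than $1/(2\mu)$ covers this copy exactly when $\tau>\sigma$. Add copies of the *second kind* of $v'_2,\dots,v'_{n'+1}$ in the same way, using $I_3$, $A'_\tau$ and the sites $y'_\sigma$.

All the offsets are given by $O(p)$ rules, and $n'\mu\le2n$. So the network has $O(n)$ vertices and $O(m)$ edges.

Fix $\varepsilon,\varepsilon',\varepsilon_e$ so small that all the reaches at every $P_0$ differ from 1 by less than $1/(2\mu)$. Then take $A_\mu$ and $A'_\mu$ sufficiently small. Let $y_\sigma$ and $y'_{\sigma'}$ be the selector sites on the chosen edges. Obtain $P_1$ from $P_0$ by increasing $\alpha_1$ by $A_\sigma$ and $\alpha_3$ by $A'_{\sigma'}$, leaving $\beta_1$ and the other $\alpha_k$ unchanged.

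The point $P_1$ covers all the original users. A copy of the first kind with $\tau\le\sigma$ is covered by the reach that covers its original at $P_0$. One with $\tau>\sigma$ is covered through $y_\sigma$. The second kind is similar, so $P_1\in K$.

Now let $P\in K$ satisfy $\Lambda(P)\le\Lambda(P_1)$. The point $P$ covers the original users, for which $P_0$ is the unique minimizer. By compactness, $P$ is arbitrarily close to $P_0$ when $A_\mu$ and $A'_\mu$ are small. Near $P_0$:

- copy $\sigma$ of the first kind of $v'_{q'}$ can be covered only by $\alpha_1$;
- copy $\sigma'$ of the second kind of $v'_{q'+1}$ can be covered only by $\alpha_3$;
- $v_q$ can be covered only by $\beta_1$, $v_{q+1}$ only by $\alpha_2$, and each pin only by its own reach.

Each of $\beta_1,\alpha_1,\dots,\alpha_p$ is thus at least as large at $P$ as at $P_1$. Hence $P=P_1$, and lemma 2 applies to $P_1$. At this point
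$$2t_3=10+\varepsilon_{e_1}+\varepsilon q^2+\varepsilon'(q'^2+8n'q')+A_\sigma-2A'_{\sigma'}.$$
Choose all the small parameters linearly independent over $\mathbb Q$. We obtain $h^2nn'\mu^2$ distinct points in the interior of each of the $h^2$ edges of cluster 3. The total is at least $m^{5/2}n^2$ for $p=3$, and at least $m^2n^3$ for $p\ge4$. ◇

## 4. The new finite dominating sets.

The known dominating sets record which users are at distance exactly $r$ from the facilities. We use in addition that the reaches at a corner satisfy a minimality property.

Given a corner $P$, let $Q$ be the set of facilities interior to their edges. The other facilities, if there are any, are *frozen* at their vertices. We replace all their reaches by the single reach $r$, which covers the users within distance $r$ of a frozen facility.

**Lemma 3.** *Let $P$ be a corner with $Q\ne\emptyset$. After renumbering the facilities and reversing edges, $1\in Q$ and there is a set $B$ of reaches, consisting of the $\alpha_k$ with $k\in Q$ and one of $\beta_1$ and $r$, with the following properties.*

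*(a) No other point of $K$ with the same frozen facilities has every member of $B$ at most its value at $P$.*

*(b) Every member of $B$ has a **witness**: a user that, at $P$, is covered by this member with equality, is covered by no other member of $B$, and is covered by no reach with strict inequality.*

**Proof.** Work in the variables $r$ and $t_k$, $k\in Q$. Call a user *critical* if no reach covers it strictly at $P$. Let $Z$ be a minimal set of reaches that covers the critical users at $P$. Every small displacement from $P$ that decreases no member of $Z$ stays in $K$.

Since $P$ is a corner, it is the unique minimizer on $K$ of some linear function $\ell$. So $\ell$ increases strictly along every nonzero displacement of this kind. It follows that the gradients of the members of $Z$ span the space. By Farkas' lemma, the gradient of $\ell$ is a nonnegative combination of them. By Carathéodory's theorem we may use linearly independent ones, and we extend these to a basis $B\subseteq Z$.

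The basis has $|Q|+1$ members and contains a reach of each facility in $Q$, so it has the stated form. A point violating (a) would have $\ell\le\ell(P)$, which is impossible. By the minimality of $Z$, each of its members covers a critical user that no other member covers. This gives (b). ◇

By (b), each facility at a corner is a vertex or is determined by at most two edges and three vertices. This is the known bound $O(m^2n^3)$. The improvements come from (a).

For two facilities at $(e,s)$ and $(e',t)$, where $e=[i,j]$ and $e'=[i',j']$ have lengths $l$ and $l'$, write
$$a_u=d(i,u),\quad b_u=d(j,u),\quad c_u=d(i',u),\quad g_u=d(j',u).$$
Denote the corresponding reaches by $\alpha,\beta,\gamma,\delta$. They satisfy
$$\alpha+\beta+l=2r=\gamma+\delta+l'.\tag{2}$$

The **candidate pairs** are the following.

1. All pairs of vertices.
2. For each vertex $y$, oriented edge $e$ and user $u$, the pair $((e,s),y)$, where $s$ is the least number in $[0,l]$ with $f_c((e,s),y)\le a_u+s$, if there is one.
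3. For oriented edges $e,e'$ and a user $u$, at most one pair, chosen as follows. Given users $v,w$ with $c_w<c_u$, put
$$r=(l+a_u+b_v)/2,\qquad s=r-a_u,\qquad t=r-c_w.$$
Call $(v,w)$ *admissible* if $0\le s\le l$, $0\le t\le l'$ and $f_c((e,s),(e',t))\le r$. Take the pair $((e,s),(e',t))$ given by an admissible $(v,w)$ with lexicographically least $(b_v,c_w)$, if there is one.

**Theorem 2.** *For every $\lambda\in[0,1]$ and all demands $\omega\ge0$, some candidate pair is a 2-$\lambda$-centdian. There are at most $n^2+2mn^2+4m^2n$ candidate pairs, so their points form a dominating set of size $O(m^2n)$.*

**Proof.** The count is immediate, and $n\le m+1$. By lemma 1 it suffices to show that every corner $P$ gives a candidate pair, up to the order of the facilities.

**Case 1).** $Q$ is empty. Then $P$ gives a pair of vertices.

**Case 2).** $|Q|=1$. The second facility is frozen at a vertex $y$, and $B$ is $\{\alpha,\beta\}$ or $\{\alpha,r\}$. Let $u$ be a witness of $\alpha$, so that $r=a_u+s$ at $P$. Along the line $r=a_u+s$, the reach $\alpha$ is constant, while $\beta$ and $r$ increase with $s$. By (a), $P$ is the point of $K$ on this line with least $s$. It gives a pair of the second type.

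**Case 3).** $|Q|=2$. Then $B=\{\alpha,\beta,\gamma\}$. Let $u,v,w$ be witnesses of these reaches. Reversing $e$ interchanges the roles of $u$ and $v$, so we may assume $c_u\le c_v$. By (b), at $P$ we have
$$\alpha=a_u<a_v,\qquad\beta=b_v,\qquad\gamma=c_w<c_u\le c_v,\qquad\delta\le g_v.$$
In particular $(v,w)$ is admissible. We prove the following claim.

$(*)$ *Among all the points of $K$ with $\alpha=a_u$ and $\gamma<c_u$, the corner $P$ has the lexicographically least $(\beta,\gamma)$.*

Let $P'$ be such a point, with reaches $\alpha,\beta',\gamma',\delta'$. If $\beta'=\beta$ and $\gamma'<\gamma$, then (a) is violated. Suppose that $\beta'<\beta$. Since $\alpha<a_v$, $\beta'<b_v$ and $\gamma'<c_u\le c_v$, only $\delta'$ can cover $v$ at $P'$. Thus $\delta'\ge g_v\ge\delta$, and (2) gives
$$\gamma'-\gamma=(\beta'-\beta)-(\delta'-\delta)<0.$$
Again (a) is violated. This proves $(*)$.

Every admissible pair of users defines a point of the kind considered in $(*)$. So $P$ gives the pair of the third type for $(e,e',u)$. ◇

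**Theorem 3.** *For $p=3$, every network with a given set of users has a dominating set of size $O(m^{5/2}n^2\log^4n)$.*

The proof is in the appendix, and its idea is as follows. For fixed $e$ and $e'$, the position on $e'$ is determined by a triple of witnesses. We attach a four-dimensional box to each triple. Property (a) shows that the boxes are disjoint once the third facility is fixed in one of $O(mn)$ ways. A counting lemma for boxes then bounds the number of triples.

## 5. The algorithm.

In this section $p=2$, and arithmetic operations and comparisons have unit cost. We use one standard tool. Given $n$ points of the plane, each carrying a number, the sum or maximum of the numbers in any quadrant can be found in $O(\log n)$ time, after $O(n\log n)$ preprocessing. It suffices to store partial sums and maxima along the lists of a layered range tree (de Berg et al., 2008, chapter 5).

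Fix $e$ and $e'$. Given $(\alpha,\beta)$, equation (2) determines $r$, and it determines $\delta$ as a function of $\gamma$. Let $\Gamma(\alpha,\beta)$ be the least $\gamma\ge r-l'$ for which all the users are covered. The next lemma is proved in the appendix.

**Lemma 4.** *Given the distances, after $O(n\log^3n)$ preprocessing for $(e,e')$, any value $\Gamma(\alpha,\beta)$ can be computed in $O(\log^2n)$ time.*

**Algorithm CORNERS.**

**Step 0.** Compute all distances between vertices.

**Step 1.** List $(X,f_c(X))$ for every pair $X$ of vertices.

**Step 2.** For each vertex $y$, oriented edge $e$ and user $u$, compute
$$s=\max\Big\{0,\ \max_{z\in U:\,a_z>a_u}\min\{(l+b_z-a_u)/2,\ d(y,z)-a_u\}\Big\}.$$
If $s\le l$, list $X=((e,s),y)$ with $r=a_u+s$.

**Step 3.** For all oriented edges $e,e'$ and each user $u$, put $\alpha=a_u$. Consider the values $\beta=b_v$, $v\in U$, for which $0\le r-\alpha\le l$ and $r-l'<c_u$. Find by binary search the least of them that satisfies
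$$\Gamma(\alpha,\beta)<c_u\quad\text{and}\quad\Gamma(\alpha,\beta)\le r.\tag{3}$$
If there is one, list $X=((e,r-\alpha),(e',r-\Gamma(\alpha,\beta)))$ with its value of $r$.

**Step 4.** Compute $f_m(X)$ for every listed $(X,r)$. Return an $X$ that minimizes $\lambda r+(1-\lambda)f_m(X)$.

**Proposition 1.** *The algorithm returns a 2-$\lambda$-centdian.*

**Proof.** In step 2, a user $z$ with $a_z\le a_u$ is covered for every $s$. Any other user is covered exactly when $s$ is at least the displayed minimum. So step 2 lists the pairs of the second type.

To justify the binary search, suppose that (3) holds for $\beta$, with radius $r$ and $\gamma=\Gamma(\alpha,\beta)$. Let $\bar\beta>\beta$ be another value in the range, with radius $\bar r$. Put $\bar\gamma=\max\{\gamma,\bar r-l'\}$. If $\bar\gamma=\gamma$, the reach $\delta$ increases by (2). Otherwise its new value is $\bar r$, and its old value was at most $r$. No reach decreases, so all users remain covered. Since $\bar\gamma<c_u$ and $\bar\gamma\le\bar r$, condition (3) holds for $\bar\beta$.

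By $(*)$, step 3 lists every corner of case 3. Steps 1 and 2 list the other corners, because $r=f_c(X)$ at any corner. Every listed entry satisfies $f_c(X)\le r$. The result follows from lemma 1. ◇

**Proposition 2.** *The algorithm takes $O(m^2n\log^3n)$ time. Within the same bound one obtains optimal solutions for all $\lambda\in[0,1]$, for the given demands.*

**Proof.** Steps 0 and 1 take $O(n^3)$ time. In step 2, the first term of the minimum is the smaller one when $2d(y,z)-b_z\ge l+a_u$. So $s$ is found by two quadrant queries on the points $(a_z,\,2d(y,z)-b_z)$, and the step takes $O(mn^2\log n)$ time. By lemma 4, step 3 takes $O(n\log^3n)$ time for each pair of edges.

For step 4, the distance to user $z$ is the minimum of
$$R_1=a_z+s,\quad R_2=b_z+l-s,\quad R_3=c_z+t,\quad R_4=g_z+l'-t.$$
The sums $R_1+R_2$ and $R_3+R_4$ do not depend on $(s,t)$. If $R_1+R_2\le R_3+R_4$, then $\min\{R_1,R_2\}\le\max\{R_3,R_4\}$, and hence
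$$\min\{R_1,R_2,R_3,R_4\}=\min\{R_1,R_2,R_3\}+\min\{R_1,R_2,R_4\}-\min\{R_1,R_2\}.$$
The remaining users satisfy the symmetric identity, and we treat the two groups separately.

In a minimum of at most three terms, break ties by index. The users for which a given term wins then form a quadrant. For example, for $R_1$ in the first minimum the coordinates are $(b_z-a_z,\,c_z-a_z)$, and we sum $\omega_z$ and $\omega_za_z$ over the quadrant. So each value of $f_m$ costs $O(\log n)$ time, after $O(n\log n)$ preprocessing for each pair of edges. A vertex is treated as an end of an incident edge.

Finally, the list does not depend on $\lambda$. The lower convex hull of its $O(m^2n)$ points $(r,f_m(X))$ gives the optima for all $\lambda$, in $O(m^2n\log n)$ further time. ◇

## 6. Conclusions.

For dominating sets valid for all $\lambda$ and all demands, the worst-case size is $\Theta(m^2n)$ for two facilities and $\Theta(m^2n^3)$ for any fixed number from four on. For three facilities it is $m^{5/2}n^2$ up to a factor $\log^4n$. Removing this factor remains open, and theorem 3 asserts only the existence of the set.

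The lower bounds depend on letting the demands vary. By lemma 3, the radius at a corner takes only $O(mn^2)$ values. For one fixed demand vector it is enough to keep a corner of least $f_m$ for each radius, although making that selection amounts to solving the problem. Our upper bounds use the fact that all users enter the center term with the same weight. Their extension to weighted center terms is also open.

## 7. Appendix.

### Proof of theorem 3.

We need a counting lemma. It is a version for triples of the selection lemmas of Chazelle et al. (1994). It combines their hierarchical splitting of intervals with an inequality of Loomis–Whitney type.

**Lemma 5.** *Take at most $n$ points of $\mathbb R^4$, no two of which agree in any coordinate. Let $T$ be a set of ordered triples of distinct points. Give each triple an open box, in which the ends of each of the four intervals are the corresponding coordinates of two points of the triple. If no point of $\mathbb R^4$ lies in the boxes of more than $\Delta$ triples, then $|T|=O(n^{3/2}\Delta^{1/2}\log^4n)$.*

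**Proof.** For each coordinate, build a balanced binary tree whose leaves are the points in sorted order. Associate with each interval the lowest common ancestor of its ends. The *pattern* of a triple $(u,v,w)$ records, for each coordinate, the depth of this node and which of the pairs $uv,vw,uw$ gives the interval. There are $O(\log^4n)$ patterns. Fix one.

Group the four nodes of a triple into three possibly empty tuples $A,B,C$, belonging to the pairs $uv,vw,uw$ respectively. All the intervals associated with a node contain the gap between its two subtrees. So the boxes with the same $(A,B,C)$ have a common point, and there are at most $\Delta$ of them.

A leaf and a depth determine an ancestor. Hence $u$ determines $(A,C)$, $v$ determines $(A,B)$, and $w$ determines $(B,C)$. Let $x_{AC},y_{AB},z_{BC}$ count the points with these labels. Each of the three arrays has sum at most $n$. The number of triples with the fixed pattern is at most
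$$\sum_{A,B,C}\min\{\Delta,\,x_{AC}y_{AB}z_{BC}\}\le\sqrt\Delta\sum_{A,B,C}\sqrt{x_{AC}y_{AB}z_{BC}}.$$
Two applications of the Cauchy–Schwarz inequality bound the last sum by
$$\sum_{A,B}\sqrt{y_{AB}}\,\Big(\sum_Cx_{AC}\Big)^{1/2}\Big(\sum_Cz_{BC}\Big)^{1/2}\le n^{3/2}.\qquad◇$$

*Removing ties.* Add a number $\xi_u$ to all distances to user $u$. Choose these numbers so that no nontrivial rational combination of them lies in the rational span of the edge lengths. Lemmas 1 and 3 remain valid, since they use only the form of (1). The distances from one vertex to different users are now distinct. We first bound the number of facility positions at the corners of this perturbed problem.

If $r\in B$, then $r$ is the distance from a vertex to a user, and each interior facility is determined by $r$, its edge and its witness. This gives $O(mn^3)$ positions. If $\beta_1\in B$, facility 1 has $O(mn^2)$ positions. It remains to count the positions of another interior facility, which we number 2, when $\beta_1\in B$.

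Fix the oriented edges $e,e'$ of facilities 1 and 2, and use the notation of section 4. Let $T$ be the set of triples $(u,v,w)$ that occur as witnesses of $(\alpha,\beta,\gamma)$ at these corners. A triple determines the position of facility 2.

The *mode* of such a corner describes the third facility. If it is frozen, the mode is its vertex. Otherwise the mode is its oriented edge together with the witness $z$ of $\alpha_3$. There are at most $n+2mn$ modes. Within one mode, the set of users covered by the third facility depends only on $r$ and grows with $r$.

The witnesses at a corner are distinct users. The reaches outside $B$ are $\delta$ and one of $r$ and $\beta_3$. If one of them covered some $y\in\{u,v,w\}$, it would do so with equality, by (b). Then one of the nontrivial combinations
$$\xi_u+\xi_v-\xi_w-\xi_y,\qquad\xi_u+\xi_v-2\xi_y,\qquad\xi_u+\xi_v-\xi_z-\xi_y$$
would lie in the rational span of the lengths. Therefore $u$ is covered only by $\alpha$, $v$ only by $\beta$, and $w$ only by $\gamma$.

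*The boxes.* Represent each user $y$ by the point $(a_y,b_y,c_y,g_y)$. Give the triple $(u,v,w)$ the box
$$(a_u,\min\{a_v,a_w\})\times(b_v,\min\{b_u,b_w\})\times(c_w,\min\{c_u,c_v\})\times G,$$
where $G$ is the open interval between $g_w$ and $\min\{g_u,g_v\}$.

We claim that different triples that occur in the same mode have disjoint boxes. Suppose not. Let their corners be $P$ and $P'$, with $r'\le r$, and let $(u,v,w)$ be the triple of $P$. Since the first three intervals meet their counterparts,
$$\alpha'<a_v,a_w,\qquad\beta'<b_u,b_w,\qquad\gamma'<c_u,c_v.$$
The third facility covers none of $u,v,w$ at $P'$, because $r'\le r$. So at $P'$, the user $u$ can be covered only by $\alpha'$ or $\delta'$, the user $v$ only by $\beta'$ or $\delta'$, and the user $w$ only by $\gamma'$ or $\delta'$.

If $\delta'\le\delta$, then $\delta'$ covers none of them. Hence $\alpha'\ge\alpha$, $\beta'\ge\beta$ and $\gamma'\ge\gamma$, which contradicts (a) for $P'$.

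So $\delta'>\delta$. By (2) we get $\gamma'<\gamma$, and hence $g_w\le\delta'$. If both $\alpha'\ge\alpha$ and $\beta'\ge\beta$, then $r'\le r$ forces equality in both, which contradicts (a) for $P$. Thus $\delta'$ covers $u$ or $v$, that is, $\min\{g_u,g_v\}\le\delta'$. The interval $G$ of $P$ therefore lies below $\delta'$. That of $P'$ lies above $\delta'$, because $\delta'$ covers no member of its triple. This contradiction proves the claim.

Lemma 5, with $\Delta=n+2mn$, gives $|T|=O(m^{1/2}n^2\log^4n)$. Summing over $e$ and $e'$, the perturbed problem has a dominating set of at most $S=O(m^{5/2}n^2\log^4n)$ points, where $S$ does not depend on $\xi$.

*Passing to the limit.* Take a sequence of such perturbations tending to 0, and write their dominating sets as $S$-tuples. By compactness we may assume that the tuples converge. Fix $\lambda$ and $\omega$. Some triple of indices gives an optimal solution for infinitely many of the perturbed problems. The perturbed objectives converge uniformly to $f_\lambda$, so the corresponding triple of limit points is optimal for $f_\lambda$. The limit tuple is therefore a dominating set. ◇

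### Proof of lemma 4.

Number the users so that $c_z$ is nondecreasing, and put $\bar g_z=g_z+l'-l$. Given $(\alpha,\beta)$, call $z$ *pending* if $a_z>\alpha$ and $b_z>\beta$. By (2), a pending user is left uncovered exactly when
$$\alpha+\beta-\bar g_z<\gamma<c_z.$$
So $\Gamma$ exists, and it equals $\gamma_0=r-l'$ or some $c_w>\gamma_0$.

For an interval $J$ of indices, let $H(J)$ be the largest $\bar g_z$ over the pending $z\in J$, or $-\infty$ if there is none. Write $J_{>w}=\{z\in J:z>w\}$. Call $w\in J$ *free in $J$* if
$$c_w+H(J_{>w})\le\alpha+\beta.$$
The last index of $J$ is always free. Let $F(J)$ be the first free index.

Let $S=\{z:c_z>\gamma_0\}$. If $\gamma_0+H(S)\le\alpha+\beta$, then $\Gamma=\gamma_0$. Otherwise $\Gamma=c_{F(S)}$. Indeed, if $w$ is free in $S$, then all users are covered at $\gamma=c_w$. Conversely, if all users are covered at $\gamma=c_w>\gamma_0$, then the last index with this value of $c$ is free in $S$.

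*Queries.* Build a balanced binary tree on the indices, and identify each node with its interval. At each node $J$ store a quadrant structure that returns $H(J)$. These structures take $O(n\log^2n)$ time to build. If $J$ has left child $J'$ and right child $J''$, define
$$\varphi_J=\min_{w\in J'}\big(c_w+H(J_{>w})\big).$$
An index $w\in J'$ is free in $J$ exactly when it is free in $J'$ and $c_w+H(J'')\le\alpha+\beta$. Since $c$ is sorted,
$$F(J)=\begin{cases}F(J')&\text{if }\varphi_J\le\alpha+\beta,\\ F(J'')&\text{otherwise.}\end{cases}\tag{4}$$
We show below how to carry out this whole descent in $O(\log n)$ time.

The interval $S$ is a union of consecutive nodes $J_1,\dots,J_q$, with $q=O(\log n)$. We have $F(S)=F(J_k)$ for the first $k$ such that
$$c_{F(J_k)}+\max_{k'>k}H(J_{k'})\le\alpha+\beta.$$
A query therefore takes $O(\log^2n)$ time.

*Tabulating the test in (4).* The values $a_z$ and $b_z$, for $z\in J$, cut the $(\alpha,\beta)$-plane into columns and rows, each closed at its lower end. The function $\varphi_J$ is constant on each cell, and it is nonincreasing in $\alpha$ and in $\beta$.

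Repeatedly visit the upper left cell of the remaining grid, record $\varphi_J$ there, and delete its row or its column as follows. If no cell remains to its right, delete the row. Otherwise, if none remains below it, delete the column. In all other cases let $(\alpha^*,\beta^*)$ be the lower right vertex of the cell.

- If the recorded value is at most $\alpha^*+\beta^*$, the test succeeds on the rest of the row. Delete the row.
- Otherwise the test fails on the rest of the column. Delete the column.

There are $O(|J|)$ visits. For each row and column store the time of its deletion, if any, and the cell visited at that time. Given the row and column of a query, the earlier of the two deletions decides the test in constant time. If the query lies in the visited cell itself, the recorded value is used.

The grid of a child is coarser than that of its parent. So one binary search, followed by stored pointers from the rows and columns of each node to those of its children, locates the query throughout a descent. The descent takes $O(\log n)$ time.

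*Computing the recorded values.* No user of $J$ is pending at the first visit. During the visits $\alpha$ only increases and $\beta$ only decreases, so each user changes status at most twice. We maintain $H(L)$ and $\varphi_L$ at all nodes $L$ of the subtree of $J$. The method is a variant of the maintenance of maxima by Overmars and van Leeuwen (1981).

Define
$$M(L,y)=\min_{w\in L}\big(c_w+\max\{y,H(L_{>w})\}\big).$$
At a leaf $w$ this equals $c_w+y$. If $L$ has children $L'$ and $L''$, then $\varphi_L=M(L',H(L''))$ and
$$M(L,y)=\begin{cases}\min\{M(L',y),\ c_{\min L''}+y\}&\text{if }y\ge H(L''),\\ \min\{\varphi_L,\ M(L'',y)\}&\text{otherwise.}\end{cases}$$
An evaluation of $M$ follows a single branch and takes $O(\log n)$ time. A change of status affects $O(\log n)$ nodes, which are recomputed from the leaf upwards in $O(\log^2n)$ total time.

The table of $J$ is thus built in $O(|J|\log^2n)$ time. The sum over all the nodes is $O(n\log^3n)$. ◇
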